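\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{remark}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Remark}]}{\end{trivlist}}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\bd}{\beta_\dagger}

\begin{document}

\title[Hysteresis of the Swapping Algorithm]{Hysteresis of the Swapping Algorithm on the Blume-Emery-Griffiths Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 60J10, Secondary: 60K35}

\begin{abstract}
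We ask what the Swapping Algorithm samples before it has mixed. We consider the mean-field Blume-Emery-Griffiths model with $N$ spins beyond its first order transition, and $M+1$ equally spaced inverse temperatures, where $M\to\infty$ and $M=O(N)$. After $e^{\gamma N}$ steps, from any start, the ladder consists of a disordered and an ordered part. We determine the interval of possible positions of the interface and, for all but one value of $\gamma$, the number of eigenvalues within $e^{-\gamma N}$ of $1$ up to $o(M^2)$. This number is of order $M^2$ for small $\gamma$. For couplings between an explicit $K_*\approx1.0798$ and the tricritical value $K_c\approx1.0820$, and low enough target temperature, the coldest replica is a correct sample after polynomially many steps and a random global spin flip, although the chain is torpidly mixing. For couplings below $K_*$ this takes exponential time.
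\end{abstract}

\maketitle

\section{Introduction}

Markov chains with local updates are slow on Gibbs measures with several modes. The Swapping Algorithm of Geyer \cite{Geyer}, also known as Parallel Tempering, is a standard remedy. It runs one replica of the system at each temperature of a ladder and lets neighboring replicas change places.

Its rigorous theory is mostly a theory of the spectral gap. Madras and Zheng \cite{MZ} proved rapid mixing for the Curie-Weiss model. Bhatnagar and Randall \cite{BR} proved torpid mixing for the mean-field Potts model and attributed it to the first order transition. General criteria are due to Woodard, Schmidler and Huber \cite{WSH1,WSH2}, and further lower bounds on the gap to Lee and Shen \cite{LS}, Son \cite{Son} and Rudzis \cite{Rudzis}. The mean-field Blume-Emery-Griffiths (BEG) model is a natural test case, since the order of its transition changes at a tricritical coupling $K_c$, see \cite{EOT}. Its Glauber dynamics was analyzed in \cite{KOT}. Ebbers, Kn\"opfel, L\"owe and Vermet \cite{EKLV} found that Swapping mixes rapidly for $K>K_c$ and torpidly in the first order regime $K<K_c$.

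A small gap says that the ladder as a whole is not in equilibrium. It does not say what the ladder looks like instead, nor whether the coldest replica, which is the output of the algorithm, is wrong. The aim of this paper is to answer these two questions in the first order regime of the BEG model, for equally spaced ladders whose length $M$ tends to infinity at most linearly in the number $N$ of spins.

The starting point is that swaps conserve the number of replicas in each phase. We show that the ladder separates into a hot disordered part and a cold ordered part, and that it can remain for an exponential time with the interface at a wrong temperature. At time $e^{\gamma N}$ the possible positions of the interface form an interval, which shrinks to the transition point as $\gamma$ grows. Thus the algorithm has a continuum of exponential time scales and of order $M^2$ metastable states, while the model itself has at most three at each temperature. We also obtain the exponential rate of the time that each non-critical level of the ladder needs to become correct.

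For the coldest level this rate can vanish, by a special feature of the BEG model. For $K$ slightly below $K_c$, the disordered phase becomes unstable in a window of temperatures below the transition, and is locally stable again at still lower temperatures. Replicas order inside the window and are carried to the cold end by the swaps. As a result, if the target lies beyond the beginning of the window and the output is given a random global sign, the threshold for sampling in polynomial time is not $K_c$ but a smaller coupling $K_*$.

Among earlier work on the dynamics of the ladder, the closest we know is that of Machta \cite{Machta} and Machta and Ellis \cite{ME}, who study a stylized double well in which replicas change wells only at the highest temperature. Fiore \cite{Fiore} simulated Parallel Tempering at the first order transition of the BEG model. The use of entropy dissipation to analyze a chain that has not mixed is taken from Balasubramanian et al.\ \cite{BCESZ} and Liu et al.\ \cite{LMRRW}. The latter ask when the resulting laws are close to conditioned Gibbs measures, and we obtain such a description for our chain. Paths that carry one replica along the ladder appear in \cite{BR,WSH1}. The relation between barriers, metastable states and small eigenvalues is classical \cite{HS,BEGK}. The difficulty here is that the dimension grows with $N$ and that the barrier seen by one replica is produced by all the others.

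Section 2 recalls the algorithm, and Section 3 introduces the model and states the results. These are proved in Sections 4 to 7. The appendices contain two lemmas on Markov chains and the analysis of the free energy.

\section{Swapping}

Let $\Omega=\{-1,0,1\}^N$, let $H$ be a function on $\Omega$, and let $\pi_b(\sigma)=e^{bH(\sigma)}/Z(b)$. We use the sign convention and the algorithm of \cite{EKLV}. The Metropolis chain $T_b$ proposes each of the $2N$ changes of a single spin with probability $1/(4N)$ and accepts $\sigma\to\sigma'$ with probability $\min\{1,\pi_b(\sigma')/\pi_b(\sigma)\}$.

Fix a target $\beta>0$ and put $\beta_i=i\beta/M$ and $\pi_i=\pi_{\beta_i}$ for the \emph{levels} $i=0,\dots,M$. The state space is $\Omega^{M+1}$, with the measure $\pi=\bigotimes_i\pi_i$. The kernel $P$ holds with probability $1/2$ and otherwise applies $T_{\beta_i}$ to a uniformly chosen coordinate $x_i$. The kernel $Q$ holds with probability $1/2$ and otherwise chooses $i<M$ uniformly and exchanges $x_i$ and $x_{i+1}$ with probability
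\begin{equation}\label{swap}
\min\big\{1,\exp\big(\tfrac{\beta}{M}(H(x_i)-H(x_{i+1}))\big)\big\}.
\end{equation}
The Swapping chain $(X_t)$ has kernel $R=QPQ$. It is reversible with respect to $\pi$ and has nonnegative spectrum. Entrywise, $R\ge P/4$ and $R\ge Q/4$. We write $\|\cdot\|$ for the norm of $L^2(\pi)$ and $\D(g)=\langle g,(I-R)g\rangle_\pi$.

\section{Results}

The \emph{type} of $\sigma\in\Omega$ is $a=(m,q)$, where $m=\frac1N\sum\sigma_j$ and $q=\frac1N\sum\sigma_j^2$. It lies in the triangle $\Upsilon=\{|m|\le q\le1\}$. The BEG Hamiltonian is
\[
H(\sigma)=Nu(a),\qquad u(a)=Km^2-q .
\]
Let $S(a)$ be the entropy of the probability vector $(\frac{q-m}2,1-q,\frac{q+m}2)$ and let $f_b=S+bu$. By Stirling's formula, uniformly in the possible types $a$,
\begin{equation}\label{stirling}
\pi_b(\text{type }a)=Z(b)^{-1}\exp\big(Nf_b(a)+O(\log N)\big),
\end{equation}
where the error term does not depend on $b$.

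For fixed $m$ the function $f_b$ is strictly concave in $q$. We denote its maximizer by $q(b,m)$ and call the graph of $q(b,\cdot)$ the \emph{ridge}. In particular $q_0(b):=q(b,0)=2/(e^b+2)$. The free energy of magnetization $m$, relative to the disordered state, is the even function
\[
\Delta(b,m)=f_b(m,q(b,m))-f_b(0,q_0(b)).
\]
Its second derivative at $m=0$ has the sign of $K-(e^b+2)/(4b)$. The function $(e^b+2)/(4b)$ takes the tricritical value $K_c=3/(2\log4)\approx1.0820$ at $b=\log4$. Its minimum, however, is attained later, at the solution $\beta_*\approx1.463$ of $(b-1)e^b=2$, and equals
\[
K_*=e^{\beta_*}/4\approx1.0798 .
\]
Put $\beta_1^{\rm sp}=\inf\{b>0:4bK\ge e^b+2\}$. This is the first point where the disordered state loses its stability, and it is infinite exactly if $K<K_*$.

The following theorem refines the description of the model in \cite{EOT,EKLV}. It is proved in Appendix B.

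\begin{theorem}\label{free}
Let $1<K<K_c$. There are $\log4<\beta_s\le\bd<\beta_c<\beta_1^{\rm sp}$ with the following properties.
\begin{enumerate}
\item[(i)] For $b\le\beta_s$, the function $\Delta(b,\cdot)$ is strictly decreasing on $[0,1]$. For $b>\beta_s$ it has at most two critical points in $(0,1)$ and exactly one local maximum $m_b$ in $(0,1]$, which is nondegenerate. As $b\downarrow\beta_s$, $m_b$ has a positive limit $m_{\beta_s}$.
\item[(ii)] The function $\delta(b)=\Delta(b,m_b)$ satisfies $\delta'<0$ on $(\beta_s,\bd)$ and $\delta'>0$ on $(\bd,\infty)$. It is negative on $[\beta_s,\beta_c)$ and positive on $(\beta_c,\infty)$. Moreover $m_b$ is strictly increasing on $[\bd,\infty)$.
\item[(iii)] For $\theta\ge\bd$ define
\begin{equation}\label{FG}
F(\theta)=\max_{0\le m\le m_\theta}\ \min_{0\le b\le\theta}\big(-\Delta(b,m)\big),\qquad G(\theta)=F(\theta)+\delta(\theta).
\end{equation}
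Both functions are continuous and nonnegative. $G$ is strictly increasing with $G(\bd)=0$. $F$ is nonincreasing, takes every value other than $F(\infty):=\lim_{\theta\to\infty}F(\theta)$ at most once, and vanishes exactly for $\theta\ge\beta_1^{\rm sp}$.
\end{enumerate}
\end{theorem}

Thus $\beta_c$ is the point of the first order transition, called $\beta_c^{(1)}(K)$ in \cite{EKLV}. Every local maximum of $f_b$ is one of the points
\[
a^0(b)=(0,q_0(b)),\qquad a^\pm(b)=(\pm m_b,q(b,m_b)),
\]
and $\delta'(b)=u(a^\pm(b))-u(a^0(b))$. From now on we always assume
\begin{equation}\label{standing}
1<K<K_c,\qquad\beta>\beta_c,\qquad M=M(N)\to\infty,\qquad M=O(N).
\end{equation}
This includes the choice $M=c_1N$ of \cite{EKLV} as well as $M\approx\sqrt N$.

It will turn out that, when the interface is at $\theta$, the barrier for one more replica to order is $NF(\theta)$, and the barrier for an ordered replica to melt is $NG(\theta)$. For $\gamma>0$ let
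\[
J(\gamma)=\{\beta_c\}\cup\{\theta\in[\bd,\beta]:F(\theta)\ge\gamma\text{ and }G(\theta)\ge\gamma\}.
\]
By Theorem \ref{free} this is a compact interval in $(\bd,\beta]$. It has positive length for small $\gamma$ and equals $\{\beta_c\}$ for $\gamma>F(\beta_c)$.

Next we define the metastable states. Fix a small $\eps>0$ and let $U^s(b)$ be the closed $\eps$-ball around $a^s(b)$, for $s\in\{0,+,-\}$. Let $\pi_b^s$ be $\pi_b$ conditioned on the type lying in $U^s(b)$. A replica $x_i$ has \emph{label} $s$ if its type lies in $U^s(\beta_i)$. For $n=n_++n_-\le M$ put $\theta_n=\beta(1-n/M)$. The \emph{class} $\Cl(n_+,n_-)$ is the set of all $x\in\Omega^{M+1}$ such that
\begin{itemize}
\item every replica has a label, and exactly $n_\pm$ labels are $\pm$;
\item the label is $0$ if $\beta_i<\theta_n-\eps$, and it is $+$ or $-$ if $\beta_i>\theta_n+\eps$.
\end{itemize}
We only use classes with $\theta_n-\eps>\bd$, and we take $\eps<m_{\bd}/3$, so that different classes are disjoint. Under $\pi(\cdot\mid\Cl(n_+,n_-))$ and given the labels $s_i$, the replicas are independent with laws $\pi_{\beta_i}^{s_i}$.

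\begin{theorem}\label{hyst}
Assume \eqref{standing} and let $\gamma>0$.
\begin{enumerate}
\item[(a)] For every sufficiently small $\eps$ there is $c>0$ such that the following holds for large $N$. For every initial law and every $t\ge e^{\gamma N}$, the law of $X_t$ is within total variation distance $e^{-cN}$ of a mixture of the measures $\pi(\cdot\mid\Cl(n_+,n_-))$ with $\operatorname{dist}(\theta_n,J(\gamma))\le\eps$.
\item[(b)] Let $I$ be a compact subset of $\{\theta\in[\bd,\beta]:\min(F,G)(\theta)>\gamma\}$. For every sufficiently small $\eps$ there is $c>0$ such that the following holds for large $N$. If $\theta_n\in I$, then the chain started from $\pi(\cdot\mid\Cl(n_+,n_-))$ has a law within total variation distance $e^{-cN}$ of this measure at all times $t\le e^{\gamma N}$.
\end{enumerate}
\end{theorem}

Part (a) is proved in Section 4 and part (b) in Section 5. For $\gamma\ne F(\infty)$, the set of $\theta$ allowed in (b) differs from $J(\gamma)$ by at most two points, so the interval in (a) is sharp. The classes also account for the top of the spectrum.

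\begin{theorem}\label{count}
Assume \eqref{standing}. Let $\mathcal N(\gamma)$ be the number of eigenvalues of $R$, with multiplicity, in $[1-e^{-\gamma N},1]$. For every $\gamma>0$ with $\gamma\neq F(\infty)$,
\[
\lim_{N\to\infty}\frac{\mathcal N(\gamma)}{M^2}=\int_{J(\gamma)}\frac{\beta-\theta}{\beta^2}\,d\theta .
\]
\end{theorem}

We turn to the samples. The \emph{output at level $i$} is the replica at level $i$ multiplied by an independent uniform sign. This uses the symmetry of $H$ and costs $N$ operations. For $b\in[0,\beta]$ and $i=\lfloor Mb/\beta\rfloor$, let $\tau(b)$ be the first $t\ge1$ at which, for every initial state, the law of this output is within total variation distance $1/4$ of $\pi_i$.

\begin{corollary}\label{times}
Under \eqref{standing},
\[
\lim_{N\to\infty}\frac1N\log\tau(b)=
\begin{cases}0&\text{if }0\le b\le\bd,\\ G(b)&\text{if }\bd<b<\beta_c,\\ F(b)&\text{if }\beta_c<b\le\beta.\end{cases}
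\]
In particular, $\tau(\beta)$ is exponentially large if and only if $\beta<\beta_1^{\rm sp}$, which is always the case for $K<K_*$.
\end{corollary}

Theorem \ref{count} and Corollary \ref{times} are proved in Section 5. In the interior of the region where $F(\beta)=0$ the time is in fact polynomial.

\begin{theorem}\label{poly}
Assume \eqref{standing}, $K>K_*$ and $\beta>\beta_1^{\rm sp}$. There is $C$ such that for large $N$, every initial state and every $t\ge N^C$, the law of the output at level $M$ is within total variation distance $1/N$ of $\pi_\beta$.
\end{theorem}

Finally, the exponential lower bound on $\tau(\beta)$ is not caused by an artificial initial state.

\begin{theorem}\label{hot}
Assume \eqref{standing}, $\beta<\beta_1^{\rm sp}$ and $\liminf M/N>0$, and let $X_0$ be uniform on $\Omega^{M+1}$. If $0<\gamma<F(\beta)$ and $\eps$ is sufficiently small, then the total variation distance between the law of $X_{\lceil e^{\gamma N}\rceil}$ and $\bigotimes_i\pi^0_{\beta_i}$ tends to $0$.
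\end{theorem}

We prove these two theorems in Sections 6 and 7.

\begin{remark}
The bad cut in \cite[Section 5]{EKLV} relies on $a^0(b)$ being a local maximum at every level. This fails for $K>K_*$ and $\beta>\beta_1^{\rm sp}$. Their conclusion that Swapping is torpidly mixing remains true there, by Theorem \ref{count}.

For a general initial state we do not determine the position of the interface within $J(\gamma)$. We expect an interface that starts outside $J(\gamma)$ to stop at the nearest endpoint, but we do not prove this.
\end{remark}

\section{Proof of Theorem \ref{hyst}(a)}

Throughout, $c$ and $C$ are positive constants that do not depend on $N$ and may change from line to line.

\subsection{The idea}
By Lemma \ref{locstat}, the square root of the density of $X_t$ is close to a function with Dirichlet form of order about $1/t$. Such a function has to be small on every ladder in which one replica can gain an exponential factor by crossing a barrier smaller than $t$. We show that the remaining ladders lie in the classes of the theorem, and that the function is almost constant on each class.

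\subsection{Moving a single replica}
The types of the replicas form a Markov chain themselves, and by Lemma \ref{types} it will be enough to consider functions of the types. Until the end of Subsection 4.4, a ladder $x=(x_0,\dots,x_M)$ is therefore a list of types, and $\pi$ denotes the induced measure.

An \emph{elementary move} exchanges two neighbors or changes one type by a single spin change. Spin changes are accepted with probability bounded below, so every elementary move $x\to y$ satisfies
\begin{equation}\label{edge}
\pi(x)R(x,y)\ge N^{-C}\min\{\pi(x),\pi(y)\}.
\end{equation}
Call two ladders \emph{related} if they coincide after two entries have been deleted from each. There are $O(N^2)$ types, so a ladder has at most $N^C$ relatives. We say that $x$ is \emph{$\Lambda$-linked} to $y$ if there is a path of elementary moves from $x$ to $y$ on which every ladder $x'$ is related to $x$ and satisfies $\pi(x')\ge\pi(x)/\Lambda$.

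\begin{lemma}\label{link}
Let $g$ be a function of the types.
\begin{enumerate}
\item[(a)] The sum of $\pi(x)(g(x)-g(y))^2$ over all pairs with $x$ $\Lambda$-linked to $y$ is at most $\Lambda N^C\D(g)$.
\item[(b)] If every $x\in B$ is $\Lambda$-linked to some $y$ with $\pi(y)\ge e^{cN}\pi(x)$, then
\[
\|g\one_B\|^2\le\Lambda N^C\D(g)+N^Ce^{-cN}\|g\|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
After erasing loops, each path has at most $N^C$ steps, and each move is used by at most $N^C$ pairs. Thus (a) follows from the Cauchy-Schwarz inequality and \eqref{edge}. For (b), use $g(x)^2\le2(g(x)-g(y))^2+2g(y)^2$, and note that each $y$ is chosen by at most $N^C$ ladders $x$.
\end{proof}

Let $\Phi_x$ be the continuous function on $[0,\beta]$ with $\Phi_x(0)=\log3$ and slope $u(x_i)$ on $(\beta_{i-1},\beta_i)$, and put
\[
W_x(b,a)=\Phi_x(b)-f_b(a).
\]
Let $x'$ arise from $x$ by deleting $x_j$ and inserting the type $a$ at level $k$. Each replica between $j$ and $k$ is shifted by one level. Hence \eqref{stirling} gives
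\begin{equation}\label{move}
\log\frac{\pi(x')}{\pi(x)}=-N\big(W_x(\beta_k,a)-W_x(\beta_j,x_j)\big)+O(N/M+\log N).
\end{equation}
So all replicas move in one common landscape $W_x$, and the error is $o(N)$.

For a ladder with interface at $\theta\in[\bd,\beta]$ the limiting landscape is
\[
W_\theta(b,a)=\Phi_\theta(b)-f_b(a),\qquad
\Phi_\theta(b)=\begin{cases}f_b(a^0(b))&\text{if }b\le\theta,\\ f_b(a^+(b))-\delta(\theta)&\text{if }b\ge\theta.\end{cases}
\]
It equals $0$ on the arc $\A_\theta^0=\{(b,a^0(b)):b\le\theta\}$, and it equals $-\delta(\theta)$ on the two arcs $\A_\theta^\pm=\{(b,a^\pm(b)):\theta\le b\le\beta\}$. By Lemma \ref{pass}, the pass between these arcs has height $F(\theta)$.

\subsection{Ladders outside the classes}
Call a class \emph{admissible} if it satisfies $\operatorname{dist}(\theta_n,J(\gamma))\le\eps$.

\begin{lemma}\label{escape}
For small $\eps$ there is $c>0$ such that, for large $N$, every ladder $x$ outside the admissible classes is $e^{(\gamma-c)N}$-linked to some $y$ with $\pi(y)\ge e^{cN}\pi(x)$.
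\end{lemma}

\begin{proof}
Otherwise there are counterexamples $x=x^N$ along a sequence $N\to\infty$, with constants $c_N\downarrow0$. Pass to a subsequence along which $\Phi_x$ converges uniformly to a Lipschitz function $\Phi$, and the set $\{(\beta_i,x_i):i\le M\}$ converges in the Hausdorff metric to a compact set $\mathcal Z\subset[0,\beta]\times\Upsilon$. Put $W(b,a)=\Phi(b)-f_b(a)$. A continuous path in $[0,\beta]\times\Upsilon$ can be approximated uniformly by elementary moves of one replica. So \eqref{move} yields:
\begin{quote}
(S) No continuous path starting at a point $p\in\mathcal Z$ stays in $\{W<W(p)+\gamma\}$ and ends in $\{W<W(p)\}$.
\end{quote}
In particular every $(b,a)\in\mathcal Z$ is a local minimum of $W$, and $a$ is a local maximum of $f_b$. Let $B_0$ be the set of $b$ with $(b,a^0(b))\in\mathcal Z$, and $B_1$ the set of $b>\beta_s$ with $(b,a^+(b))\in\mathcal Z$ or $(b,a^-(b))\in\mathcal Z$. These sets are compact, because $m_b$ is bounded away from $0$. They cover $[0,\beta]$, because $M\to\infty$.

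Put $\Xi(b)=\Phi(b)-f_b(a^0(b))$, so that $\Xi(0)=0$. Almost everywhere, $\Phi'(b)$ lies in the convex hull of $\{u(a):(b,a)\in\mathcal Z\}$. Hence, almost everywhere, $\Xi'=0$ off $B_1$, $\Xi'=\delta'$ off $B_0$, and $\Xi'$ lies between $0$ and $\delta'$ on $(\beta_s,\beta]$. Moving along the curves $b\mapsto(b,a^s(b))$, we also see that the points of $B_0$ are local minima of $\Xi$, and the points of $B_1$ are local minima of $\Xi-\delta$.

Suppose that $b\in B_1$ and $b<\bd$. On $(\beta_s,\bd)$ the function $\Xi-\delta$ is nondecreasing. So it is constant on a maximal interval $(b',b)$ with $\beta_s\le b'<b$. There $\Xi$ is strictly decreasing, so this interval misses $B_0$, and therefore $b'\in B_1$. Then $b'>\beta_s$, and the same argument at $b'$ contradicts maximality. Thus $B_1\subset[\bd,\beta]$.

Now let $b\in B_1$ and $b<\beta$. On $[\bd,\beta]$ the function $\Xi-\delta$ is nonincreasing. So it is constant on a maximal interval $[b,b']$ with $b'>b$. There $\Xi$ is strictly increasing, so $(b,b']$ misses $B_0$. Hence $b'\in B_1$, and maximality forces $b'=\beta$.

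Let $\theta=\min B_1$, with $\theta=\beta$ if $B_1$ is empty. We have shown that $B_0=[0,\theta]$, that $B_1=[\theta,\beta]$ unless it is empty, and that $W=W_\theta$.

If $\theta>\beta_c$, then $\delta(\theta)>0$. The path of Lemma \ref{pass}(i) leads from $\A^0_\theta$ to a lower value of $W$, so (S) gives $G(\theta)>F(\theta)\ge\gamma$. If $\theta<\beta_c$, then $\delta(\theta)<0$. The reversed path, or its mirror image, gives $F(\theta)>G(\theta)\ge\gamma$. In every case $\theta\in J(\gamma)$, and $\mathcal Z$ is contained in the three arcs. But then $x^N$ lies in an admissible class for large $N$, a contradiction.
\end{proof}

\subsection{Speed of convergence within a class}

\begin{lemma}\label{within}
There is $C$, not depending on $\eps$, such that for small $\eps$, large $N$, every admissible class $\Cl$ and every function $g$ of the types,
\[
\pi(\Cl)\Var_{\pi(\cdot\mid\Cl)}(g)\le e^{C\eps N}\D(g).
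\]
\end{lemma}

\begin{proof}
Write $\nu=\pi(\cdot\mid\Cl)$ and $\theta=\theta_n$. Write $x\sim y$ if $x,y\in\Cl$ differ in at most two coordinates.

We first show that $x\sim y$ implies that $x$ is $e^{C\eps N}$-linked to $y$. For $x\in\Cl$ we have $|\Phi_x-\Phi_\theta|\le C\eps$. Consider the three tubes
\[
\{(b,a):b\le\theta+\eps,\ a\in U^0(b)\},\qquad\{(b,a):b\ge\theta-\eps,\ a\in U^\pm(b)\}.
\]
On each of them $W_x$ varies by at most $C\eps$, since $W_\theta$ is constant on the arcs. By \eqref{move}, moving one replica within its tube changes $\log\pi$ by at most $C\eps N$. It changes $\Phi_x$ by $O(1/M)$ only. Let $x$ and $y$ agree outside the levels $i$ and $j$. If their labels agree, move $x_i$ to $y_i$ and then $x_j$ to $y_j$. If not, the two labels are exchanged. In that case move $x_i$ through its tube to $(\beta_j,y_j)$, and then the former $x_j$ through its tube to $(\beta_i,y_i)$. All other replicas end at their original levels, and the claim follows.

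Next we construct a random path $Y_0\sim Y_1\sim\dots\sim Y_\ell$, with $\ell\le3(M+1)$, such that $Y_0$ has law $\nu$ and $Y_\ell$ is independent of $Y_0$. Let $O$ be the set of levels with nonzero label. It can vary only inside the window $|\beta_i-\theta|\le\eps$. So it has at most $e^{C\eps N}$ possible values, since $M=O(N)$. Its law under $\nu$ is proportional to $\prod_{i\in O}w_i$, where $w_i=\pi_i(U^+(\beta_i))/\pi_i(U^0(\beta_i))$. Let $\nu_O$ be $\nu$ conditioned on $O$, and let $O^*$ be a most likely value. Then $w_j\ge w_i$ whenever $j\in O^*$ and $i\notin O^*$ both lie in the window.

By an \emph{exchange} at two levels we mean that their labels are exchanged and the two replicas are drawn afresh from the corresponding measures $\pi_b^s$. The path has three stages, padded with idle steps.
\begin{enumerate}
\item Match $O\setminus O^*$ with $O^*\setminus O$ by a fixed rule and perform these exchanges one by one. Each of them maps some $\nu_{O'}$ to some $\nu_{O''}$, with $O''$ at least as likely as $O'$.
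\item For $l=1,\dots,n$, exchange the $l$-th level of $O^*$ with a uniformly chosen one among its first $l$ levels. This permutes the signs uniformly, and each step preserves $\nu_{O^*}$.
\item Draw each replica afresh, keeping its label. This also preserves $\nu_{O^*}$.
\end{enumerate}
At any time, each initial value of $O$ contributes at most $\nu$ to the law of $Y_k$. So this law is at most $e^{C\eps N}\nu$, and
\begin{align*}
\Var_\nu(g)\le\E\big(g(Y_0)-g(Y_\ell)\big)^2
&\le\ell\sum_{k<\ell}\E\big(g(Y_k)-g(Y_{k+1})\big)^2\\
&\le\ell^2e^{C\eps N}\sum_{x\sim y}\nu(x)\big(g(x)-g(y)\big)^2 .
\end{align*}
Multiply by $\pi(\Cl)$ and apply Lemma \ref{link}(a).
\end{proof}

\subsection{Conclusion}
Let $\Pi$ be the orthogonal projection in $L^2(\pi)$ onto the span of the indicators of the admissible classes. Take $\eps$ so small that $C\eps<\gamma/2$ in Lemma \ref{within}. There are $O(N^2)$ classes, so Lemmas \ref{types}, \ref{link}(b), \ref{escape} and \ref{within} give $c\in(0,\gamma)$ such that for all functions $g$ on $\Omega^{M+1}$
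\begin{equation}\label{main}
\|g-\Pi g\|^2\le e^{(\gamma-c)N}\D(g)+e^{-cN}\|g\|^2 .
\end{equation}
The initial law is arbitrary, so it suffices to consider $t=\lceil e^{\gamma N}\rceil$. Apply Lemma \ref{locstat} with $T=\lceil e^{(\gamma-c/2)N}\rceil$, noting that $\log(1/\min\pi)=O(N^2)$. The law of $X_t$ is exponentially close to some $g^2\pi$, and $\|g-\Pi g\|$ is exponentially small by \eqref{main}. Now
\[
\sum_x\pi(x)\,|g(x)^2-(\Pi g)(x)^2|\le2\|g-\Pi g\|,
\]
and after normalization $(\Pi g)^2\pi$ is a mixture of the required form.\qed

\section{Proof of Theorem \ref{hyst}(b) and Theorem \ref{count}}

\subsection{One bad cut for every class}
All estimates in this subsection are uniform in $\theta=\theta_n\in I$. Let $m^*\in(0,m_\theta)$ attain the maximum in \eqref{FG}. Let $A=A(n_+,n_-)$ be the set of ladders with exactly $n_+$ replicas in $\{m>m^*\}$ and exactly $n_-$ replicas in $\{m<-m^*\}$. Put $\nu=\pi(\cdot\mid A)$ and
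\[
V(b,a)=W_\theta(b,a)+\delta(\theta)\one\{|m|>m^*\}.
\]

\begin{lemma}\label{marg}
For every level $i$ and every type $a$,
\[
\nu(x_i\text{ has type }a)\le e^{-NV(\beta_i,a)+o(N)}.
\]
\end{lemma}

\begin{proof}
Let $\xi_i$ indicate that $x_i$ has $|m|>m^*$, and let $\tilde\pi_i$ be the probability measure proportional to $\pi_ie^{-N\delta(\theta)\xi_i}$. By Lemma \ref{pass}(iii), $\min_aV(b,a)=0$ for each $b$, and therefore
\[
\tilde\pi_i(\text{type }a)=e^{-NV(\beta_i,a)+o(N)}.
\]
By symmetry, the joint law of the pairs $(|m|,q)$ under $\nu$ is their law under $\bigotimes\tilde\pi_i$ conditioned on $\sum\xi_i=n$. It thus suffices to show that $\nu(\xi_i=\xi)\le e^{o(N)}\tilde\pi_i(\xi_i=\xi)$ for $\xi\in\{0,1\}$.

Put $\xi_i^*=\one\{\beta_i>\theta\}$, so that $\sum\xi_i^*=n$. Since $V$ vanishes on the arcs, $\tilde\pi_i(\xi_i=\xi_i^*)\ge e^{-o(N)}$. This settles the case $\xi=\xi_i^*$. If $\xi_i\ne\xi_i^*$ and $\sum\xi_j=n$, then some $j$ deviates from $\xi_j^*$ in the opposite direction. Flipping $\xi_i$ and $\xi_j$ preserves the sum and multiplies the probability by at least $e^{-o(N)}/\tilde\pi_i(\xi_i\ne\xi_i^*)$. Summing over $j$ gives the other case.
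\end{proof}

For small $\eps$, the class $\Cl=\Cl(n_+,n_-)$ is contained in $A$. A ladder in $A$ whose replicas are all sufficiently close to the arcs belongs to $\Cl$. Hence Lemmas \ref{marg} and \ref{pass}(iii) give
\begin{equation}\label{conc}
\nu(\Cl)\ge1-e^{-cN}.
\end{equation}
Swaps leave $A$ invariant. So the chain can leave $A$ in one step only if some replica has $\big||m|-m^*\big|\le2/N$. At such points $V\ge\min(F,G)(\theta)-o(1)$ by Lemma \ref{pass}(ii). Therefore
\begin{equation}\label{flux}
\|\nu R-\nu\|_{\TV}=\nu R(A^c)=\frac{\D(\one_A)}{\pi(A)}\le e^{-(\gamma+c)N}.
\end{equation}
It follows that $\|\nu R^t-\nu\|_{\TV}\le te^{-(\gamma+c)N}$. Together with \eqref{conc} this proves Theorem \ref{hyst}(b).\qed

\subsection{Counting the eigenvalues}
For given $n$ there are $n+1$ pairs $(n_+,n_-)$. So the number of pairs with $\theta_n$ in an interval $I\subset[0,\beta]$ is
\[
M^2\int_I\frac{\beta-\theta}{\beta^2}\,d\theta+O(M).
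\]
On the span of the eigenfunctions counted by $\mathcal N(\gamma)$, inequality \eqref{main} gives $\|g-\Pi g\|^2\le2e^{-cN}\|g\|^2$. Thus $\Pi$ is injective on this space, and $\mathcal N(\gamma)$ is at most the number of admissible classes. Letting $\eps\downarrow0$ gives the upper bound.

For the lower bound let $I$ be an interval as in Theorem \ref{hyst}(b). Consider the functions $\one_A/\sqrt{\pi(A)}$ for all $A=A(n_+,n_-)$ with $\theta_n\in I$. By \eqref{conc} they are exponentially close to the orthonormal functions $\one_\Cl/\sqrt{\pi(\Cl)}$, and there are $O(N^2)$ of them. So they are linearly independent, and \eqref{flux} gives $\D(g)\le e^{-\gamma N}\|g\|^2$ on their span. By the min-max principle, $\mathcal N(\gamma)$ is at least their number. For $\gamma\ne F(\infty)$ such intervals $I$ exhaust $J(\gamma)$ up to at most two points. This proves Theorem \ref{count}.\qed

\subsection{Proof of Corollary \ref{times}}
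The measure $\pi_b$ is exponentially close to $\pi_b^0$ for $b<\beta_c$, and to $\frac12(\pi_b^++\pi_b^-)$ for $b>\beta_c$, locally uniformly in $b$. Let $\gamma$ exceed the asserted limit. Then $J(\gamma)$ lies strictly to the left of $b$ if $b>\beta_c$, and strictly to the right of $b$ if $b<\beta_c$. For small $\eps$, every admissible class therefore has the correct phase at level $\lfloor Mb/\beta\rfloor$. Theorem \ref{hyst}(a) gives $\tau(b)\le\lceil e^{\gamma N}\rceil$.

Now let $\gamma>0$ be smaller than the asserted limit. Apply Theorem \ref{hyst}(b) with $\theta_n$ slightly above $b$ if $\beta_c<b<\beta$, with $n=0$ if $b=\beta$, and with $\theta_n$ slightly below $b$ if $b<\beta_c$. At each time $t\le e^{\gamma N}$, the level in question is in the wrong phase with probability close to $1$. Hence $\tau(b)>e^{\gamma N}$.\qed

\section{Proof of Theorem \ref{poly}}

Since $K>K_*$ and $\beta>\beta_1^{\rm sp}$, there are $\beta_1^{\rm sp}<b_1<b_2<\beta$ such that $m=0$ is a strict local minimum of $\Delta(b,\cdot)$ for all $b\in[b_1,b_2]$. By Theorem \ref{free}, $d:=\min_{[b_1,\beta]}\delta'$ is positive. Let $B$ be the set of ladders in which $x_M$ has neither label $+$ nor label $-$.

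\begin{lemma}\label{sink}
For small $\eps$ and large $N$, every $x\in B$ is $N^C$-linked to some $y$ with $\pi(y)\ge e^{cN}\pi(x)$.
\end{lemma}

\begin{proof}
Suppose first that some replica $x_j$ with $\beta_j\ge b_1$ has no label, or has label $0$ while $\beta_j\in[b_1,b_2]$. Keep it at its level. Move it at fixed $m$ to the ridge, and then uphill along the ridge to a local maximum of $f_{\beta_j}$. Along this path $f_{\beta_j}$ is nondecreasing. The endpoints of the path are more than $\eps$ apart, so those of one of its two pieces are at least $\eps/2$ apart. No function $f_b$ is constant on such a piece. By compactness the total increase is therefore at least some $c>0$. We can follow the path by elementary moves at distance $O(1/N)$, which changes $Nf_{\beta_j}$ by $O(\log N)$. By \eqref{stirling} this is the required link.

Otherwise all replicas with $\beta_j\ge b_1$ have labels, these are nonzero on $[b_1,b_2]$, and $x_M$ has label $0$. Let $k$ be the first level with $\beta_k\ge b_1$ and label $0$. Then $\beta_k>b_2$. If $\eps$ and $\rho\in(0,b_2-b_1)$ are small, all replicas with $\beta_j\in[\beta_k-\rho,\beta_k)$ are ordered and satisfy $u(x_j)\ge u(x_k)+d/2$. Swap $x_k$ past them one by one. Each swap multiplies $\pi$ by at least $e^{N\beta d/(2M)}$, and there are at least $\rho M/\beta-1$ swaps.
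\end{proof}

For $x\notin B$, let $x^*$ arise from $x$ by replacing the type of $x_M$ by a fixed type within $O(1/N)$ of the center of its ball $U^\pm(\beta)$. For small $\eps$, $f_\beta$ is concave on this ball and maximal at its center. So $x$ is $N^C$-linked to $x^*$.

Given a function $g$ on $\Omega^{M+1}$, let $\bar g$ be its conditional expectation given the types, and put $\tilde g(x)=\bar g(x^*)\one\{x\notin B\}$. Lemmas \ref{types}, \ref{link} and \ref{sink} give
\[
\|g-\tilde g\|^2\le N^C\D(g)+e^{-cN}\|g\|^2 .
\]
Apply Lemma \ref{locstat} with $t=N^{2C'}$ and $T=N^{C'}$ for a large integer $C'$. As in Subsection 4.5, the law of $X_t$ is within distance $N^{-2}$ of the normalization of $\tilde g^2\pi$. The function $\tilde g$ depends on $x_M$ only through its label, and $\pi$ is a product measure. So under this law $x_M$ is distributed as a mixture of $\pi_\beta^+$ and $\pi_\beta^-$. The random sign turns this mixture into $\frac12(\pi_\beta^++\pi_\beta^-)$, which is exponentially close to $\pi_\beta$. Larger times follow from the Markov property.\qed

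\section{Proof of Theorem \ref{hot}}

We show that there are $\rho\in(0,m_{\bd}/2)$ and $\gamma_0\in(0,\gamma)$ such that, with probability tending to $1$, all replicas have $|m|\le\rho$ at time $t_1=\lceil e^{\gamma_0N}\rceil$. This suffices. Indeed, the mixture given by Theorem \ref{hyst}(a) at time $t_1$ then has weight $1-o(1)$ on $\pi(\cdot\mid\Cl(0,0))=\bigotimes\pi^0_{\beta_i}$, and Theorem \ref{hyst}(b) applies with $I=\{\beta\}$.

Apply $T_b$ once to a configuration of type $(m,q)$ with $|m|$ small, and let $dH$ and $d\Sigma$ be the increments of $H$ and of $\Sigma=Nm$. The changes $\pm1\to0$ are always accepted. Up to $O(1/N)$, the changes $0\to\pm1$ are accepted with probability $e^{-b\pm2bKm}$, and the changes $\pm1\to\mp1$ with probability $\min\{1,e^{\mp4bKm}\}$. Hence
\begin{align}
4\,\E\,dH&=(1+2e^{-b})(q-q_0(b))+O(|m|+1/N),\label{dH}\\
4\,\E\,d\Sigma&=m\big(4bK(q+(1-q)e^{-b})-3\big)+O(m^2+1/N).\label{dS}
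\end{align}
The coefficient of $m$ in \eqref{dS} is nondecreasing in $q$. At $q=q_0(b)$ it equals $6bKq_0(b)-3$, which is negative on $[0,\beta]$ because $\beta<\beta_1^{\rm sp}$. So we can fix $\eta>0$ and then a small $\rho$ with $K\rho^2\le\eta/2$ such that, for large $N$,
\begin{align}
|m|\le\rho,\ -u\ge q_0(b)+\eta&\quad\Longrightarrow\quad\E\,dH\ge c,\label{drift1}\\
\rho/2\le|m|\le\rho,\ q\le q_0(b)+4\eta&\quad\Longrightarrow\quad\operatorname{sgn}(m)\,\E\,d\Sigma\le-c .\label{drift2}
\end{align}
Let $\zeta$ be the first time at which some replica has $|m|>\rho$.

\subsection{The energies}
Choose a smooth nonincreasing function $p$ on $[0,\beta]$ with $p'(0)=0$ and $q_0+\eta\le p\le q_0+2\eta$. For small $\lambda>0$ put
\[
L(x)=\sum_i\omega_ie^{-\lambda H(x_i)},\qquad\omega_i=e^{-\lambda Np(\beta_i)} .
\]
Exchanging $x_i$ and $x_{i+1}$ changes $L$ by $(\omega_{i+1}-\omega_i)(e^{-\lambda H(x_i)}-e^{-\lambda H(x_{i+1})})$. By \eqref{swap}, a swap can be rejected only when this is nonnegative. So we obtain an upper bound by accepting all swaps. With $\omega_{-1}=\omega_0$ and $\omega_{M+1}=\omega_M$,
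\[
QL-L\le\frac1{2M}\sum_i(\omega_{i+1}+\omega_{i-1}-2\omega_i)e^{-\lambda H(x_i)}\le\frac{C(\lambda^2+1/N)}{M}\,L .
\]
Here we used $M\ge cN$, and $p'(0)=0$ for the term $i=0$.

If all replicas have $|m|\le\rho$, then \eqref{drift1} applies to every summand of $L$ that is at least $1$. Hence $PL\le(1-c\lambda/M)L+C$ for small $\lambda$. Fixing $\lambda$ small enough, we get $RL\le(1-c/M)L+C$ on these ladders. Since $L\le e^{CN}$, there is an integer $C_0$ such that
\[
\E[L(X_t);\zeta>t]\le CM\qquad\text{for all }t\ge t_0:=C_0NM .
\]
Let $\zeta'$ be the first time $t\ge t_0$ at which some replica has $-u>q_0(\beta_i)+3\eta$. Then $L(X_{\zeta'})\ge e^{\lambda\eta N}$, and therefore
\begin{equation}\label{zeta1}
\mathbb P(\zeta'\le t_1,\ \zeta'<\zeta)\le CMt_1e^{-\lambda\eta N}.
\end{equation}

\subsection{The magnetizations}
Follow one replica through the swaps. Before $\zeta$, by \eqref{dS}, its magnetization has drift $O((|m|+1/N)/(NM))$ per step. The martingale part has increments $O(1/N)$, and its predictable variance up to time $t_0$ is $O(1/N)$. By Freedman's inequality \cite{Freedman}, it stays below $N^{-1/4}$ up to time $t_0$, except with probability $Ce^{-c\sqrt N}$. The same bound holds for the initial magnetization. By Gronwall's lemma, with probability tending to $1$, all replicas have $|m|=O(N^{-1/4})$ up to time $t_0$.

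After $t_0$ use $L'(x)=\sum_i\cosh(\lambda'\Sigma(x_i))$, which swaps do not change. Before $\zeta\wedge\zeta'$, every replica has $q\le q_0(\beta_i)+4\eta$, also after one further swap. By \eqref{drift2}, for small $\lambda'$ the summands with $|m|\ge\rho/2$ have nonpositive drift. So the drift of $L'$ is at most $Ce^{\lambda'\rho N/2}$, whereas $L'(X_\zeta)\ge\frac12e^{\lambda'\rho N}$. Optional stopping gives
\[
\mathbb P(\zeta\le t_1\wedge\zeta')\le o(1)+C(M+t_1)e^{-\lambda'\rho N/2}.
\]
Together with \eqref{zeta1}, this shows that $\mathbb P(\zeta\le t_1)\to0$ for small $\gamma_0$.\qed

\appendix

\section{General preparations}

\begin{lemma}\label{types}
Let $g$ be a function on $\Omega^{M+1}$ and $\bar g$ its conditional expectation under $\pi$ given the types of all replicas. Then $\D(\bar g)\le\D(g)$ and $\|g-\bar g\|^2\le N^C\D(g)$.
\end{lemma}

\begin{proof}
The self-adjoint operator $R$ preserves the space of functions of the types. So it commutes with $g\mapsto\bar g$, which gives the first claim.

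Given the types, the replicas are independent, and each is uniform on an orbit of the symmetric group. The random transposition walk on this group has spectral gap $2/N$, see \cite{DS}. By tensorization of the variance, $\|g-\bar g\|^2$ is at most the sum, over all replicas and all pairs of sites, of the mean square change of $g$ when these two spins are transposed. A transposition is a path of two spin changes, each of which alters $\pi$ by a bounded factor. Each spin change lies on $O(N)$ such paths, and $R\ge P/4$.
\end{proof}

The next lemma is the local stationarity principle of \cite{BCESZ,LMRRW} in discrete time. The entropy inequality in its proof is due to Miclo \cite{Miclo}. To pass from a random to a fixed time, we use an argument on polynomials that goes back to Ehlich and Zeller \cite{EZ}.

\begin{lemma}\label{locstat}
Let $R$ be a Markov kernel on a finite set, reversible with respect to $\pi$ and with nonnegative spectrum. Let $1\le T\le t$ be integers, and put $\ell=\log(1/\min\pi)$ and $k=\lceil\ell+\log_2t\rceil$. For every initial law $\mu$ there is $g\ge0$ with $\|g\|=1$ such that
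\[
\D(g)\le\ell/T,\qquad\|\mu R^t-g^2\pi\|_{\TV}\le10k^2T/t .
\]
\end{lemma}

\begin{proof}
Let $\varphi_s$ be the density of $\mu R^s$ with respect to $\pi$. For every probability measure and every $\varphi\ge0$ with mean $1$, Jensen's inequality gives
\[
\Ent\varphi\ge-2\log\E\sqrt\varphi\ge1-(\E\sqrt\varphi)^2 .
\]
By homogeneity, $\Ent\varphi\ge\Var\sqrt\varphi$ for all $\varphi\ge0$. Therefore
\[
\Ent_\pi\varphi_s-\Ent_\pi\varphi_{s+1}=\sum_x\pi(x)\Ent_{R(x,\cdot)}\varphi_s\ge\langle\sqrt{\varphi_s},(I-R^2)\sqrt{\varphi_s}\rangle\ge\D(\sqrt{\varphi_s}).
\]
Let $g^2$ be the average of $\varphi_t,\dots,\varphi_{t+T-1}$. Since $\Ent_\pi\varphi_t\le\ell$ and $\varphi\mapsto\D(\sqrt\varphi)$ is convex, we get $\D(g)\le\ell/T$.

For the second bound we may assume $k^2\le t/2$. Fix a set $A$ and write $\phi(s)=\mu R^s(A)=\sum_jc_j\lambda_j^s$, where $\lambda_j\in[0,1]$ and $\sum|c_j|\le e^{\ell/2}$. This extends $\phi$ to real $s>0$, with $|\phi^{(k)}(s)|\le e^{\ell/2}(k/(es))^k$. Let $p$ be the Taylor polynomial of $\phi$ of degree $k-1$ at $3t/2$. On $[t,2t]$ we have $|\phi-p|\le e^{\ell/2}2^{-k}\le1/t$. So $|p|\le2$ at the integers of this interval, and hence $\max|p|\le2+\frac12\max|p'|$ there. Markov's inequality for polynomials states that $\max|p'|\le(2k^2/t)\max|p|$. Consequently $\max|p|\le4$ and $\max|p'|\le8k^2/t$. Thus $|\phi(t+s)-\phi(t)|\le10k^2T/t$ for $0\le s\le T$.
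\end{proof}

\section{Analysis of $f_b$}

Put $z=2e^{-b}$. On the ridge the frequencies of the spins $-1,0,1$ are proportional to $e^{-h},e^b,e^h$ for some $h\in\mathbb R$. Thus
\[
m=\frac{2\sinh h}{e^b+2\cosh h},\qquad q^2-m^2=z^2(1-q)^2,\qquad q_0=\frac z{1+z}.
\]
The second identity can be written as $m^2=(q-q_0)r$, where $r=(1+z)(z+(1-z)q)$. Since $\partial_mS=-h$, we obtain
\begin{equation}\label{derivs}
\partial_m\Delta=2bKm-h,\qquad\partial_b\Delta=Km^2-(q-q_0)=m^2(K-1/r).
\end{equation}
Differentiating $\partial_qS=b$ along the ridge gives $\partial_bq=-1/\chi(q)$, where
\[
\chi(q)=\frac q{z^2(1-q)^2}+\frac1{1-q}
\]
is increasing. Hence $\partial_b^2\Delta=1/\chi(q)-1/\chi(q_0)<0$ for $0<m<1$. So \emph{$\Delta$ is strictly concave in $b$} for such $m$.

\subsection*{Proof of Theorem \ref{free}(i)}
For $b,m>0$ the derivative $\partial_m\Delta$ has the sign of $K-k(b,h)$, where
\[
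k(b,h)=\frac h{2bm}=\frac{h(e^b+2\cosh h)}{4b\sinh h}.
\]
Let primes denote derivatives in $h$ for the moment. The sign of $k'$ is that of $m-hm'$. This function vanishes at $0$, tends to $1$ at infinity, and has derivative $-hm''$. The sign of $m''$ is that of $e^{2b}-8-2e^b\cosh h$.

For $b\le\log4$ it follows that $k$ increases from $(e^b+2)/(4b)\ge K_c>K$. For $b>\log4$ it follows that $k'<0$ up to a nondegenerate minimum at some $h>0$, and $k'>0$ afterwards, with $k\to\infty$. Let $\kappa(b)$ be the minimal value. If $\kappa(b)\ge K$, then $\Delta(b,\cdot)$ is strictly decreasing. If $\kappa(b)<K$, there are at most two solutions of $k=K$, and exactly one solution $h_b$ with $k'>0$. It corresponds to the nondegenerate local maximum $m_b$.

We have $\kappa(\log4)=K_c$ and $\kappa(b)\le k(b,2b)\to1$ as $b\to\infty$. We claim that $\kappa$ has negative derivative wherever $\kappa\ge1$. At the minimizer $m=hm'=h(q-m^2)$, and always $q=m\coth h$. Therefore
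\[
m=\coth h-\frac1h,\qquad1-q=\frac{\coth h}h-\frac1{\sinh^2h}.
\]
The derivative of $\kappa$ is $\partial_bk=k(1-q-1/b)$, and $\kappa\ge1$ means $b\le h/(2m)$. So it suffices to check $h(1-q)<2m$. This is equivalent to the positivity of
\[
h^2+h\sinh h\cosh h-2\sinh^2h=\sum_{j\ge2}\Big(\frac j2-1\Big)\frac{(2h)^{2j}}{(2j)!},
\]
which proves the claim. Hence $\kappa=K$ has exactly one solution $\beta_s>\log4$. As $b\downarrow\beta_s$, $h_b$ tends to the minimizer of $k(\beta_s,\cdot)$, which is positive.\qed

\subsection*{Proof of Theorem \ref{free}(ii)}
At $h=h_b$ we have $Km^2=hm/(2b)$, and \eqref{derivs} becomes
\[
\delta'(b)=\frac{2(\cosh h-1)}{b(e^b+2\cosh h)}\Big(\frac h2\coth\frac h2-\frac b{1+z}\Big).
\]
Put $\alpha=b/(1+z)-1$. Where $\alpha>0$, define $y=y(b)>0$ by $y\coth y=1+\alpha$. Every zero of $\delta'$ lies in this range, and there $\delta'$ has the sign of $h_b-2y(b)$. With $v=\tanh y$ one finds
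\[
\hat k(b):=k(b,2y(b))=\frac{1-v^2}{2z}+\frac{v^2}{1+z}.
\]
At a zero of $\delta'$ we have $\hat k=K>1$. Near such a zero $\partial_hk>0$, so $\delta'$ has the sign of $K-\hat k$. We show that $\hat k'<0$ whenever $\hat k\ge1$. It follows that $\delta'$ changes sign from $-$ to $+$ at each of its zeros, and hence has at most one.

The condition $\hat k\ge1$ reads $v^2z/(1+z)\le(1-v^2)(1-2z)/(2z)$. Therefore
\begin{align*}
\hat k'&=\frac{1-v^2}{2z}+\frac{v^2z}{(1+z)^2}-\frac{(1-z)(1-v^2)}{z(1+z)}\,vy'\\
&\le\frac{1-v^2}{2z(1+z)}\big(2-z-2(1-z)vy'\big).
\end{align*}
We have $\alpha'=1+\alpha z/(1+z)$ and $\alpha=\sum_{j\ge1}v^{2j}/(2j+1)$. Moreover,
\[
\frac{\alpha'}{vy'}=\frac{1-(1+\alpha)(1-v^2)}{v^2}=\sum_{j\ge0}\frac{2v^{2j}}{(2j+1)(2j+3)}\le\min\Big\{1,\frac23+\frac{2\alpha}5\Big\}.
\]
With $w=2(1-z)/(2-z)$ it is thus enough to prove
\begin{equation}\label{ineq}
w\Big(1+\frac{\alpha z}{1+z}\Big)>\min\Big\{1,\frac23+\frac{2\alpha}5\Big\}.
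\end{equation}
As a function of $z\in(0,2)$, $\alpha=\log(2/z)/(1+z)-1$ is convex and decreasing. It lies in $(0.80,0.81)$ at $z=0.22$ and is negative at $z=0.47$. So $z<0.47$.

If $z\le0.22$, then $\alpha>0.8>(1+z)/(2(1-z))$, which says that the left side of \eqref{ineq} exceeds $1$. If $0.22\le z<0.47$, we compare with the values at the endpoints. Convexity gives $\alpha\le3.24(0.47-z)$. Concavity of $w$ on $[0.22,0.5]$ gives $w-\frac23\ge0.74(0.5-z)$. Log-concavity gives $wz/(1+z)\ge0.158$. Hence
\[
\alpha\Big(\frac25-\frac{wz}{1+z}\Big)\le0.79(0.47-z)<0.74(0.5-z)\le w-\frac23,
\]
and \eqref{ineq} holds in this case too.

For large $b$ we have $h_b>2b$, so $m_b\to1$ and $\delta'\to K-1>0$. Let $\bd$ be the zero of $\delta'$, or $\bd=\beta_s$ if there is none. By (i), $\delta(\beta_s)<0$. So $\delta$ has exactly one zero $\beta_c$, and $\beta_c>\bd$. If $b=\beta_1^{\rm sp}$ is finite, then $b>\log4$ and $k(b,0+)=K$. So $\Delta(b,\cdot)$ is strictly increasing on $[0,m_b]$, and $\delta(b)>0$. This shows $\beta_1^{\rm sp}>\beta_c$.

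For $b>\bd$ we have $z<1$, so $r$ is strictly increasing in $m>0$, and $K-1/r>0$ at $m_b$. By \eqref{derivs}, $\partial_m\partial_b\Delta(b,m_b)>0$, and therefore $m_b$ is strictly increasing. By \eqref{derivs} we also get $\partial_b\Delta(b,m)<\delta'(b)$ for $0\le m<m_b$. Integrating this, we note for later use that
\begin{equation}\label{mono}
\delta(b)-\Delta(b,m)>\delta(\theta)-\Delta(\theta,m)\qquad\text{if }\bd\le\theta<b\text{ and }0\le m\le m_\theta.
\end{equation}
\qed

\subsection*{Proof of Theorem \ref{free}(iii)}
Write $\psi_\theta(m)=\min_{b\le\theta}(-\Delta(b,m))$. Clearly $\psi_\theta(0)=0$. Concavity in $b$ and $\partial_b\Delta(\theta,m_\theta)\ge0$ give $\psi_\theta(m_\theta)=-\delta(\theta)$. So $F,G\ge0$.

Let $\bd\le\theta<\theta'$. On $[0,m_\theta]$ we have $\psi_{\theta'}\le\psi_\theta$. Every $m\in(m_\theta,m_{\theta'}]$ equals $m_b$ for some $b\in(\theta,\theta']$, and then $\psi_{\theta'}(m)\le-\delta(b)<-\delta(\theta)\le F(\theta)$. Thus $F(\theta')\le F(\theta)$.

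Suppose that equality holds with a positive value. Then a maximizer $m$ of $\psi_{\theta'}$ lies in $(0,m_\theta]$ and satisfies $\psi_{\theta'}(m)=\psi_\theta(m)$. By strict concavity, the maximum of $\Delta(\cdot,m)$ over all $b\ge0$ is attained in $[0,\theta]$. Hence $F$ is constant on $[\theta,\infty)$. The same conclusion is clear if $F(\theta)=0$.

By \eqref{mono} and the monotonicity of $\delta$, we have $\psi_{\theta'}+\delta(\theta')>\psi_\theta+\delta(\theta)$ on $[0,m_\theta]$. So $G$ is strictly increasing. The nondecreasing functions $G$ and $-F$ have the continuous sum $\delta$, so both are continuous.

If $m\le m_{\beta_s}$, then $\Delta(\beta_s,m)\ge\delta(\beta_s)\ge\delta(\bd)$. Every other $m\le m_{\bd}$ equals $m_b$ for some $b\in[\beta_s,\bd]$, and $\delta(b)\ge\delta(\bd)$. Hence $\psi_{\bd}\le-\delta(\bd)$ on $[0,m_{\bd}]$, which means $G(\bd)=0$.

If $\theta<\beta_1^{\rm sp}$, then $\partial_m^2\Delta(b,0)<0$ for all $b\in[0,\theta]$, so $\psi_\theta(m)>0$ for small $m>0$. If $\theta=\beta_1^{\rm sp}$, then $\Delta(\theta,\cdot)\ge0$ on $[0,m_\theta]$, so $F(\theta)=0$.\qed

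\medskip
It remains to describe the landscape $W_\theta$ of Subsection 4.2.

\begin{lemma}\label{pass}
Let $\theta\in[\bd,\beta]$ and let $m^*$ maximize $\psi_\theta$ on $[0,m_\theta]$.
\begin{enumerate}
\item[(i)] There is a continuous path from $\A_\theta^0$ to $(\theta,a^+(\theta))$ on which $W_\theta\le F(\theta)$.
\item[(ii)] $W_\theta\ge F(\theta)$ on $\{|m|=m^*\}$.
\item[(iii)] If $F(\theta)$ and $G(\theta)$ are positive, then $0<m^*<m_\theta$. The function $V=W_\theta+\delta(\theta)\one\{|m|>m^*\}$ vanishes on the three arcs and is bounded below by a positive constant at any given distance from them. These statements hold uniformly on compact sets of such $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $b$ and $m$, the function $W_\theta$ is smallest on the ridge. There it equals
\[
-\Delta(b,m)+(\delta(b)-\delta(\theta))\one\{b>\theta\}.
\]
For $0<m\le m_\theta$ let $b(m)$ be the maximizer of $\Delta(\cdot,m)$ on $[0,\theta]$. By strict concavity it is unique and continuous, and $b(m_\theta)=\theta$. As $m\downarrow0$ we have $r\to2z$, so $b(m)\to\min\{\theta,\log4K\}$ by \eqref{derivs}. On the ridge above $(b(m),m)$ we have $W_\theta=\psi_\theta(m)$. This proves (i).

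For $b\le\theta$, statement (ii) holds by the definition of $\psi_\theta$. For $b>\theta$ it follows from \eqref{mono}.

In (iii), $m^*$ is an interior point because $F(\theta)>\max\{0,-\delta(\theta)\}$. A local minimum of $W_\theta$ has the form $(b,a^s(b))$. Along $a^0$, $W_\theta$ is strictly increasing for $b>\theta$. Along $a^\pm$ it equals $-\delta(b)$ on $(\beta_s,\theta)$, and this function has no local minimum there. So all local minima lie on the arcs. Now consider the closed regions $\{|m|\le m^*\}$ and $\{|m|\ge m^*\}$. By (ii), the minimum of $W_\theta$ over either region is not attained on their common boundary. Hence it is attained exactly on $\A_\theta^0$ in the first case, and exactly on $\A_\theta^+\cup\A_\theta^-$ in the second. Uniformity follows by compactness, since the set of pairs $(\theta,m^*)$ is closed.
\end{proof}

\end{document}
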